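# Fair Empirical Risk Minimization Beyond the Uniform Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning under an equal opportunity constraint when predictions may not use the sensitive variable. Fair empirical risk minimization (FERM) violates the constraint by at most the uniform convergence rate of the model class on the smaller group. For smooth losses and large nonparametric classes, we show that this rate can be improved by a polynomial factor while keeping the risk rate of FERM. Our method learns a new model class from part of the data and then runs FERM on it. For Hölder balls and the square loss we prove a lower bound that matches up to logarithms, as a function of the sample size, the minority size, the risk budget and the fairness tolerance. No method that returns a model of the original class, or a mixture of such models, can obtain the improvement.

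## 1 Introduction

A model that is fair on its training sample need not be fair on the population. The discrepancy is most serious for small groups, which are often those that a fairness requirement is meant to protect.

Donini, Oneto, Ben-David, Shawe-Taylor and Pontil [1] analyzed this question for a loss-based version of equal opportunity [2]. Let $B(\delta,n,\mathcal F)$ be a uniform convergence bound for a class $\mathcal F$, and let $n^{+,g}$ be the number of positive examples in group $g$. Their Theorem 1 states that, with probability $1-6\delta$, FERM has excess risk at most $2B(\delta,n,\mathcal F)$ and exceeds the fairness tolerance $\epsilon$ by at most $2\sum_gB(\delta,n^{+,g},\mathcal F)$. For a ball of $\beta$-Hölder functions of $d$ variables with $p=d/\beta>2$, these bounds have orders $n^{-1/p}$ and $m^{-1/p}$, where $m$ is the number of positive examples in the smaller group.

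We show that $m^{-1/p}$ is not the statistical limit. At excess risk $\alpha$ the optimal violation is

$$
\tau(\alpha)=\min\big\{m^{-1/p},\ \max\{\tau_1,\tau_2,\tau_3,\tau_4\}\big\},\tag{1}
$$

where

$$
\tau_1=\alpha^{-\frac{p-2}{4}}m^{-\frac12},\qquad
\tau_2=(\alpha m)^{-\frac1{p-2}},\qquad
\tau_3=(\alpha mn)^{-\frac1{2p-2}},\qquad
\tau_4=m^{-\frac1{p-1}} .
$$

This holds up to logarithms for all $\alpha\ge n^{-1/p}$, as long as $\epsilon$ is below the order $\tau(\alpha)/\alpha$. Above that level the violation can be removed entirely. Section 2 states these results. Section 3 gives the algorithm and a general bound for sums of kernel balls. All proofs are in the supplementary material.

**Previous Work.** Existing guarantees fall into three groups.

The first uses uniform convergence for a model of $\mathcal F$ or a mixture of such models [1, 3, 4, 5]. We show that every method with such an output is limited to $m^{-1/p}$ when $\epsilon$ is small.

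The second enforces the constraint on held-out data. Woodworth et al. [6] obtain a violation that does not depend on the complexity of $\mathcal F$, but their predictor reads the sensitive variable. Cotter et al. [7] do not need that variable, but they require a feasibility margin larger than the generalization error on $\mathcal F$. For our constraint that margin is at most $\epsilon$, so the condition fails at $\epsilon=0$.

The third gives minimax rates relative to the fair Bayes classifier under smoothness assumptions on the distribution [8, 9]. We assume nothing about the distribution beyond the group sizes.

Our arguments borrow several ideas. Rakhlin, Sridharan and Tsybakov [10] studied unconstrained regression with entropy exponent $p>2$, proving an upper bound $n^{-1/p}$ and a lower bound $n^{-1/(p-1)}$ on the regret. We follow their plan of fitting locally around each point of a net and selecting on fresh data, and $\tau_4$ is the analogue of their lower bound. Training on a grid of multipliers and validating the constraint comes from [7]. Lemma 1 is a form of the PAC-Bayes margin bound [11]. Hiding light points among heavy ones is a device from closeness testing [12].

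## 2 Fair Learning Beyond Uniform Convergence

The sample consists of $n$ independent draws $(x,s,y)$ from a distribution $\mu$ on $\mathcal X\times\{a,b\}\times\{-1,+1\}$. A model is a real function of $x$ alone. We write

$$
L(f)=\mathbb E\,\ell(f(x),y),\qquad L^{+,g}(f)=\mathbb E[\ell(f(x),y)\mid y=1,s=g],\qquad \Gamma(f)=L^{+,a}(f)-L^{+,b}(f).
$$

For a mixture of models these quantities are averaged. We make the usual measurability assumptions.

### 2.1 Definitions

As in [1], $f$ is *$\epsilon$-fair* if $|\Gamma(f)|\le\epsilon$, and $f^*$ minimizes $L$ among the $\epsilon$-fair members of $\mathcal F$. The *excess risk* of $f$ is $L(f)-L(f^*)$ and its *violation* is $(|\Gamma(f)|-\epsilon)_+$. The learner is given an integer $m$. We call $\mu$ *admissible* if $\mathbb P(y=1,s=g)\ge m/n$ for both groups.

**Definition 1.** Let $\varphi=\ell(\cdot,+1)$. The pair $(\ell,\mathcal F)$ is *regular with exponent $p$* if the following conditions hold.

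1. On a compact interval $I$, both functions $\ell(\cdot,\pm1)$ are $C^2$ and $\varphi'$ does not vanish. The models in $\mathcal F$ take values in a compact subset of the interior of $I$.
2. For every $k\ge1$, some linear space of bounded functions of dimension at most $k$ approximates each member of $\varphi\circ\mathcal F$ uniformly within $Ck^{-1/p}$.

Neither the loss nor the class has to be convex. The logistic, exponential and linear losses satisfy the first condition, as does the square loss on $I\subset(-\infty,1)$. For these losses a $\beta$-Hölder ball on $[0,1]^d$ satisfies the second condition with $p=d/\beta$, by piecewise Taylor approximation.

### 2.2 Risk and Fairness Bounds

Put $\Lambda=\log(3n/\delta)$. In this section the constants $c,C$ depend only on $\ell$ and $\mathcal F$.

**Theorem 1.** *Let $(\ell,\mathcal F)$ be regular with exponent $p>2$. Let $\epsilon\in[0,1]$, $m\ge C\Lambda$ and $\min\{n^{-1/p},\tau(\alpha)\}\le\alpha\le1$. There is a learner returning a single function $\hat f:\mathcal X\to I$ such that, for every admissible $\mu$, with probability at least $1-\delta$,*

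$$
L(\hat f)-L(f^*)\le C\Lambda^C\alpha
\qquad\text{and}\qquad
|\Gamma(\hat f)|\le(1-\alpha)\epsilon+C\Lambda^C\tau(\alpha).
$$

The choice $\alpha=n^{-1/p}$ keeps the risk rate of [1]. The violation rate is then never worse than $m^{-1/p}$, and it is polynomially smaller whenever $m\ge n^{1/2+c}$. Here are three consequences, up to logarithms.

- For Lipschitz functions of three variables and $m\asymp n$, the violation falls from $n^{-1/3}$ to $n^{-5/12}$ at the same risk.
- Risk and violation $n^{-1/p}$, which [1] guarantees only for $m\asymp n$, are reached as soon as $m\ge n^{\max\{1-1/p,\ 1/2+1/p\}}$.
- For $2<p\le3$, a violation of $m^{-1/2+o(1)}$ is compatible with vanishing excess risk.

**Theorem 2.** *Let $\ell(z,y)=(z-y)^2$, and let $\mathcal F$ be the ball of radius $1/2$ in $C^\beta([0,1]^d)$ with $p=d/\beta>2$. Suppose that*

$$
1/c\le m\le n/8,\qquad 0<\alpha\le c,\qquad 0\le\epsilon\le c\min\{1,\tau(\alpha)/\alpha\}.
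$$

*Consider any learner that returns a function $\mathcal X\to[-1,1]$ or a mixture of such functions. For some admissible $\mu$, with probability at least $1/2$, its excess risk exceeds $\alpha$ or its violation is at least $c\,\tau(\alpha)$.*

*If the output is always a mixture of members of $\mathcal F$, the statement holds with $m^{-1/p}$ in place of $\tau(\alpha)$.*

Each term of (1) is needed. The term $\tau_1$ decides the rate for $p\le3$, and $\tau_3$ decides it for $p>3$ and $m\asymp n$. For $p>4$ and very large $n$, the rate passes from $\tau_2$ to $\tau_4$ as $\alpha$ grows. The factor $n$ in $\tau_3$ shows that additional majority data can improve fairness towards the minority.

The two theorems also determine the cost of having no violation.

**Corollary 1.** *In the setting of Theorem 2, let $0<\epsilon\le c$, $\delta<1/2$ and $m\ge C\Lambda$. Let $\alpha_\epsilon$ solve $\tau(\alpha)=\epsilon\alpha$. The smallest excess risk that can be guaranteed together with $|\Gamma(\hat f)|\le\epsilon$, with probability $1-\delta$, is $\min\{1,\alpha_\epsilon\}$ up to a factor $C\Lambda^C$. For mixtures of members of $\mathcal F$ it is at least $c\min\{1,m^{-1/p}/\epsilon\}$.*

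For $2<p\le3$ we have $\alpha_\epsilon=(\epsilon^2m)^{-2/(p+2)}$. Exactly fair learning is then consistent down to $\epsilon\approx m^{-1/2}$, whereas mixtures require $\epsilon\gg m^{-1/p}$.

Some restriction on the class and the loss is unavoidable. In the following two cases the fairness rate of [1] is already optimal, up to a logarithm when $p=2$.

**Proposition 1.** *Let $\epsilon=0$, $\alpha\le c$ and $1/c\le m\le n/8$. The conclusion of Theorem 2 holds with violation $cm^{-1/2}$ for Hölder balls with $p\le2$. It holds with violation $c\min\{1,\sqrt{v/m}\}$, and absolute constants, for the hard loss and any binary class of VC dimension $v\ge C$.*

## 3 Fair Learning with Kernel Blocks

We describe a model $f$ by $\varphi\circ f$. This smooth change of variable lets us assume that

$$
\ell(z,+1)=z,\qquad |\ell|,\ |\ell'|,\ |\ell''|\le S\ \text{ on } I,\tag{2}
$$

where derivatives are taken in $z$. Let $P_0$ be the law of $x$, and let $P_g$ be its law given $y=1,s=g$. Then $\Gamma(f)=P_af-P_bf$.

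Let $\phi$ map $\mathcal X$ into the unit ball of a separable Hilbert space $\mathbb H$, and write $w(x)=\langle w,\phi(x)\rangle$. A *block* of radius $R>0$ and amplitude $\gamma>0$ is the set

$$
\mathcal K=\{w:\ \|w\|\le R,\ \sup_x|w(x)|\le\gamma\}.
$$

We assume that

$$
\mathcal F\subseteq\mathcal F_0+\sum_j\mathcal K_j,\tag{3}
$$

with at most $J\ge1$ blocks, each with its own kernel. The class $\mathcal F_0$ is arbitrary, except that its values lie in $I$ at distance at least $r_0\in(0,1]$ from the endpoints. Put $t=r_0/(7J)$ and choose $r$ with $\max_j\gamma_j\le r\le t$.

From now on $\Lambda=J+\log(3n/\delta)$, and $\lesssim$ hides a factor $C\Lambda^C$. In this section $C$ depends only on $I,S,r_0$. Let $T=\lceil C\Lambda\rceil$ and $K=C\Lambda^2$ with large constants. The algorithm replaces each block by a learned set of larger amplitude and smaller complexity.

**Step 1: batches.** Split the sample into three parts of size $n'=\lfloor n/3\rfloor$, and put $m'=\lfloor m/8\rfloor$. From the first part, form $T+1$ batches of size $k_0=\lfloor n'/(T+1)\rfloor$. We call these source $0$. From the positive examples of each group in the second part, form $T+1$ batches of size $k_a=k_b=k_1=\lfloor m'/(T+1)\rfloor$. We call these sources $a$ and $b$.

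The first batch of each source $i$ belongs to the *design* and has empirical measure $\hat P_i$. The other batches form $T$ *rounds*, each with one batch per source.

**Step 2: candidates.** Fix a block. Let $q_0(w)=\hat P_0w^2$ and $q_1(w)=(\hat P_0+\hat P_a+\hat P_b)w^2$. For $l\in\{0,1\}$ put

$$
|w|_l^2=q_l(w)+\|w\|^2/k_l,\qquad \omega_l=\min\{R/\gamma,\sqrt{k_l}\}.
$$

Let $\mathcal C$ be the closed convex set of all $w$ with $|w|_0\le11r+R/\sqrt{k_0}$ and $|w(x)|\le2t$ at every design point. For $\lambda=(\lambda_0,\lambda_a,\lambda_b)$ with $\|\lambda\|_1=1$, define a positive operator $A$ by

$$
\|w\|_A^2=\frac1r\Big(\omega_0q_0(w)+\frac{\|w\|^2}{\omega_0}\Big)+\frac Kt\Big(\omega_1q_1(w)+\frac{\|w\|^2}{\omega_1}\Big)+|\lambda_0|\sqrt{k_0}\,|w|_1^2 .\tag{4}
$$

Let $\bar{\mathcal F}$ be a maximal $r$-separated subset of $\mathcal F_0$ in the uniform norm. Given $\bar f\in\bar{\mathcal F}$, assign the weight $\eta=\ell'(\bar f(x),y)/S$ to examples from source $0$, and $\eta=1$ to all others. In each round compute

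$$
\hat u=\sum_i\frac{\lambda_i}{\sqrt{k_i}}\sum_{\text{batch of source }i}\eta\,\phi(x),\qquad
\hat w=\arg\max_{w\in\mathcal C}\ \langle\hat u,w\rangle-\tfrac12\|w\|_A^2 .\tag{5}
$$

The candidate is the function $\hat w$ clipped to $[-7t,7t]$. Let $H_j$ collect the candidates for block $j$ over all rounds, all $\bar f$, and all $\lambda$ in a $1/n$-net of the $\ell_1$ sphere with $O(n^2)$ points.

**Step 3: FERM.** On the third part of the sample, run FERM with tolerance $\hat\epsilon$ over

$$
\hat{\mathcal F}=\mathcal F_0+\sum_j\operatorname{conv}H_j .
$$

The constraint uses the first $m'$ positive examples of each group. A minimizer up to $1/n$ suffices.

The vector $\hat w$ overfits. However, completing the square in (5) shows that it maximizes the *population* correlation with a penalty centered at the fitted noise. That noise has mean zero, so it is harmless to the linear constraint and affects the risk only at second order. The first two terms of (4) control its mean square and its height. The third makes $\hat w$ stable in $\bar f$.

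To state the guarantee, let

$$
\mathfrak R_k(\mathcal G)=\sup_{x_1,\dots,x_k}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1k\sum_i\varepsilon_ig(x_i)\Big|
$$

be the worst-case Rademacher average. Let $\mathcal N(z)$ be the $z$-packing number of $\mathcal F_0$ in the uniform norm, and set

$$
D=1+\int_0^\infty\!\sqrt{\log\mathcal N(\max\{z,r\})}\,dz,\qquad
E=D+\sum_j\Big(\frac{\gamma_jR_j}{r}+\frac{R_j^2}{r\sqrt n}+\frac{R_j^2}{\sqrt m}\Big).
$$

**Theorem 3.** *Assume (2), (3), $D<\infty$ and $m\ge C\Lambda$. Take $\hat\epsilon=\epsilon+C\Lambda^C(\mathfrak R_m(\mathcal F_0)+E/\sqrt m)$. For every admissible $\mu$, with probability at least $1-\delta$,*

$$
L(\hat f)-L(f^*)\lesssim\mathfrak R_n(\mathcal F_0)+\frac E{\sqrt n}+r^2+\frac{1+\sum_jR_j^2}{m},
\qquad
|\Gamma(\hat f)|-\epsilon\lesssim\mathfrak R_m(\mathcal F_0)+\frac E{\sqrt m}.
$$

The usual kernel bound charges $R_j/\sqrt m$ to the violation for each block. Theorem 3 multiplies this charge by $\gamma_j/r+R_j/(r\sqrt n)+R_j/\sqrt m$. Theorem 1 follows by taking the blocks to be the intermediate scales of $\mathcal F$.

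## 4 Conclusion and Future Work

We have shown that the fairness bound of FERM can be improved polynomially for smooth losses and classes of exponent $p>2$, without using the sensitive variable at prediction time. The new rate is optimal up to logarithms for Hölder balls and the square loss.

Three questions remain. The algorithm enumerates a net, so we make no claim of computational efficiency. The logarithmic factors have not been optimized. Finally, we do not determine which violations are attainable when $\alpha<\min\{n^{-1/p},\tau(\alpha)\}$.

## References

[1] M. Donini, L. Oneto, S. Ben-David, J. Shawe-Taylor, and M. Pontil. Empirical risk minimization under fairness constraints. *NeurIPS*, 2018.

[2] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[3] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

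[4] L. F. O. Chamon and A. Ribeiro. Probably approximately correct constrained learning. *NeurIPS*, 2020.

[5] L. Oneto and S. Chiappa. Fairness in machine learning. arXiv:2012.15816.

[6] B. Woodworth, S. Gunasekar, M. I. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.

[7] A. Cotter, M. Gupta, H. Jiang, N. Srebro, K. Sridharan, S. Wang, B. Woodworth, and S. You. Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. *ICML*, 2019.

[8] X. Zeng, G. Cheng, and E. Dobriban. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.

[9] X. Hou and L. Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.

[10] A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23(2), 2017.

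[11] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NeurIPS*, 2002.

[12] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 60(1), 2013.

[13] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35(4), 2006.

[14] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

[15] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

# Supplementary Material

## A Proofs

### A.1 Tools

Besides standard concentration inequalities, we use four known facts.

- **Feige's inequality** [13]. If the $X_i\ge0$ are independent with means at most $1$, then $\mathbb P(\sum X_i<\sum\mathbb EX_i+1)\ge1/13$. Hence a sum of independent centered variables bounded by $M$ is at least $-M$ with probability at least $1/13$.
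- **Rademacher bound** [14]. For a bounded Lipschitz loss and a class fixed before a sample of size $k$ is drawn, the uniform deviation of the empirical risk is at most $C(\hat{\mathfrak R}+\sqrt{\log(2/\delta)/k})$ with probability $1-\delta$. Here $\hat{\mathfrak R}$ is the Rademacher average on that sample.
- **Dudley's bound** [15, Chapter 5]. For a class bounded by $1$ with empirical $L_2$ covering numbers $N_2(z)$, we have $\hat{\mathfrak R}\le Ck^{-1/2}\int_0^1\sqrt{\log(2N_2(z))}\,dz$.
- **John's theorem.** Every $k$-dimensional normed space has a Euclidean norm lying between the given norm and $\sqrt k$ times it.

**Lemma 1.** *Let $\hat P$ be the empirical measure of $k$ independent draws from $P$, let $(Q,Q')$ be $(P,\hat P)$ or $(\hat P,P)$, and put $\Lambda'=\log(3k/\delta')$. With probability $1-\delta'$, for all $v\in\mathbb H$ and $z>0$:*

1. *$Qv^2\le C\Lambda'^2(Q'v^2+\|v\|^2/k)$.*
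2. *If $Q'(|v|>z)=0$, then $Q(|v|-2z)_+\le C\Lambda'\|v\|^2/(zk)$.*

**Proof.** We first show that

$$
Q(|v|>2z)\le2Q'(|v|>z)+C\Lambda'\|v\|^2/(z^2k).\tag{6}
$$

By scaling, take $z=1$. We may assume $\|v\|>2$, since otherwise the left side vanishes.

Identify $\mathbb H$ with a subspace of $\ell_2$, and let $Z$ have independent $N(0,1/(8\log 2k))$ coordinates. For each $x$, the series $Z(x)=\langle Z,\phi(x)\rangle$ converges almost surely, and $\mathbb P(|Z(x)|>1/2)\le1/k$. Put $\chi_w=\mathbf 1\{|w(\cdot)|>3/2\}$, taken to be zero where the series diverges.

For fixed $w$, the binomial moment generating function gives $\mathbb E\exp\big(\frac k2(Q\chi_w-2Q'\chi_w)\big)\le1$. Integrate over the law of $Z$, apply Markov's inequality, and change measure to the law of $v+Z$. The relative entropy is $4\|v\|^2\log2k$. Thus, with probability $1-\delta'$, for all $v$,

$$
\mathbb E_Z\big(Q\chi_{v+Z}-2Q'\chi_{v+Z}\big)\le\frac2k\Big(4\|v\|^2\log2k+\log\frac1{\delta'}\Big).
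$$

Since $Q(|v|>2)\le\mathbb E_ZQ\chi_{v+Z}+1/k$ and $\mathbb E_ZQ'\chi_{v+Z}\le Q'(|v|>1)+1/k$, we obtain (6).

For the first claim, write $Qv^2=\int_0^{\|v\|}8z\,Q(|v|>2z)\,dz$. Bound the probability by $1$ for $z\le\|v\|/\sqrt k$, and by (6) otherwise. For the second claim, insert (6) into $Q(|v|-2z)_+=2\int_z^\infty Q(|v|>2z')\,dz'$. ∎

### A.2 Proof of Theorem 3

We allow a total failure probability of $7\delta$ and rescale $\delta$ at the end. By Chernoff's bound, with probability $1-\delta$ the second and third parts each contain $m'$ positive examples of each group. Given the labels and groups, these examples are independent draws from $P_a$ and $P_b$. Note that $k_1\le k_0$, $n\lesssim k_0$ and $m\lesssim k_1$.

By Lemma 1, with probability $1-\delta$ the design satisfies, for all blocks, all sources $i$ and all $v$,

$$
P_0v^2\le C_1\Lambda^2|v|_0^2,\qquad P_iv^2\le C_1\Lambda^2|v|_1^2,\tag{7}
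$$

$$
P_i(|v|-6t)_+\le C_1\Lambda\|v\|^2/(tk_i)\quad\text{if }|v|\le3t\text{ on the design}.\tag{8}
$$

We condition on such a design and take $K\ge2C_1\Lambda^2$.

**Lemma 2.** *Fix a block $\mathcal K$ with candidate set $H$, and fix $\bar f\in\bar{\mathcal F}$. Let $G_i(h)$ be the expectation of $\eta h(x)$ under source $i$, and put*

$$
e=1+\frac{\gamma R}r+\frac{R^2}{r\sqrt n}+\frac{R^2}{\sqrt m},\qquad\varrho=r^2+\frac{1+R^2}m .
$$

*With probability $1-\delta/J$, for every $f\in\mathcal K$ there is $h\in\operatorname{conv}H$ such that*

$$
P_0h^2\lesssim\varrho,\qquad|G_0(h-f)|\lesssim\frac e{\sqrt n}+\varrho,\qquad|G_a(h-f)|+|G_b(h-f)|\lesssim\frac e{\sqrt m}.
$$

**Proof.** The first bound holds for every candidate by (7) and the definition of $\mathcal C$. It therefore holds on the convex hull.

Fix $\lambda$ and a round. Let $u=\mathbb E\hat u$, so that $\langle u,w\rangle=\sum_i\lambda_i\sqrt{k_i}\,G_i(w)$. Define

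$$
\zeta=A^{-1}(\hat u-u),\qquad v_x=A^{-1}\phi(x).
$$

*The influence of one example.* By (4), $\|A^{-1}\|\le r\omega_0$, so $\|v_x\|_A^2\le r\omega_0$. Since $\omega_0^2\le k_0$, we also have $\|v\|_A^2\ge(\omega_0/r)|v|_0^2$ for all $v$. The same reasoning applies to the second term of (4). Hence

$$
|v_x|_0\le r,\qquad|v_x|_1\le t/K.\tag{9}
$$

*The height of the noise.* The value $\zeta(x)=\langle\hat u-u,v_x\rangle$ is a sum of at most $n$ independent centered terms. By (9), each is bounded by $2\|v_x\|/\sqrt{k_1}\le2t/K$. By (7), their total variance is at most $\sum_i\lambda_i^2P_iv_x^2\le t^2/K$. Bernstein's inequality gives

$$
\mathbb P(|\zeta(x)|>t)\le2\exp(-K/4),
$$

and $|\zeta(x)|\le2n$ always. A union bound over the design and Markov's inequality show that, with probability $0.99$,

$$
|\zeta|\le t\text{ on the design},\qquad\sum_i\sqrt{k_i}\,P_i(|\zeta|-t)_+\le1.\tag{10}
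$$

*Its mean square.* The norm $|\cdot|_0$ comes from an inner product. Independence and (9) therefore give $\mathbb E|\zeta|_0^2\le r^2$. With probability $0.99$,

$$
|\zeta|_0\le10r.\tag{11}
$$

*Its correlation with the signal.* By (7) and (9),

$$
|\langle u,v_x\rangle|\le\sum_i|\lambda_i|\sqrt{k_i}\,(P_iv_x^2)^{1/2}\lesssim|\lambda_0|\sqrt{k_0}\,r+\sqrt{k_1}.
$$

The variable $\langle u,\zeta\rangle$ is a sum of independent centered terms, each bounded by $M=2k_1^{-1/2}\sup_x|\langle u,v_x\rangle|$. Since $r/\sqrt m\le\varrho$, we have $M\lesssim1+|\lambda_0|\sqrt{k_0}\,\varrho$. By Feige's inequality, with probability at least $1/13$,

$$
\langle u,\zeta\rangle\ge-M.\tag{12}
$$

Thus (10)–(12) hold together with probability at least $1/20$. The rounds are independent. With probability $1-\delta/J$, every $\lambda$ in the net therefore has a round in which all three hold. Fix such a round and any $f\in\mathcal K$.

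*The shifted comparison.* Up to a constant, the objective in (5) equals $\langle u,w\rangle-\frac12\|w-\zeta\|_A^2$. By (10), (11) and $\gamma\le r\le t$, the point $f+\zeta$ lies in $\mathcal C$. With $v=\hat w-\zeta$, optimality gives

$$
\langle u,\hat w\rangle-\tfrac12\|v\|_A^2\ge\langle u,f\rangle-M-\tfrac12\|f\|_A^2.\tag{13}
$$

Moreover, $\omega_l\gamma^2\le\gamma R$ and $R^2/\omega_l\le\gamma R+R^2/\sqrt{k_l}$. Substituting in (4) yields

$$
\|f\|_A^2\lesssim e+|\lambda_0|\sqrt{k_0}\,\varrho .
$$

*Clipping.* Let $h$ be the clipped version of $\hat w$. Pointwise, $|h-\hat w|\le(|v|-6t)_++(|\zeta|-t)_+$. On the design, $|v|\le3t$. By (8), (10) and the second term of (4),

$$
\sum_i|\lambda_i|\sqrt{k_i}\,P_i|h-\hat w|\le\frac{C_1\Lambda\|v\|^2}{t\sqrt{k_1}}+1\le\tfrac12\|v\|_A^2+1 .
$$

Combining this with (13), we obtain

$$
\max_{h\in H}\sum_i\lambda_i\sqrt{k_i}\,G_i(h-f)\ge-C\Lambda^C\big(e+|\lambda_0|\sqrt{k_0}\,\varrho\big).\tag{14}
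$$

*Separation.* Moving $\lambda$ by $1/n$ changes the left side of (14) by at most $8t/\sqrt n$. It changes the bracket on the right by at most $\varrho\le2e$. So (14) holds on the whole $\ell_1$ sphere after enlarging $C$.

Consider the convex hull of the vectors $(\sqrt{k_i}\,G_i(h-f))_i\in\mathbb R^3$, $h\in H$. Add to it the centered box with half-widths $C\Lambda^C(e+\sqrt{k_0}\varrho,\ e,\ e)$. By (14), the resulting compact convex set has a nonnegative support function. It therefore contains the origin, which proves the remaining bounds. ∎

**Lemma 3.** *With probability $1-\delta$, each of the three samples used in Step 3 satisfies $\hat{\mathfrak R}(\hat{\mathcal F})\lesssim\mathfrak R_k(\mathcal F_0)+D/\sqrt k$, where $k\in\{n',m'\}$ is its size.*

**Proof.** Apply Lemma 1 with the empirical measure on the left, and then (7). With probability $1-\delta$, for every block and every $v$,

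$$
Qv^2\lesssim|v|_1^2\tag{15}
$$

whenever $Q$ is the empirical measure of a batch of source $0$ or of a sample used in Step 3.

Fix a block, a round and $\lambda$. Let $\hat w,\hat w'$ correspond to $\bar f,\bar f'$, and put $v=\hat w-\hat w'$. Neither $A$ nor $\mathcal C$ depends on $\bar f$. Adding the two optimality conditions for (5) and using (15) gives

$$
|\lambda_0|\sqrt{k_0}\,|v|_1^2\le\|v\|_A^2\le\langle\hat u-\hat u',v\rangle\lesssim|\lambda_0|\sqrt{k_0}\,\|\bar f-\bar f'\|_\infty|v|_1 .
$$

Hence $|v|_1\lesssim\|\bar f-\bar f'\|_\infty$. This also holds when $\lambda_0=0$, since then $v=0$.

Clipping is a contraction. By (15), $H_j$ therefore has an empirical $L_2$ cover of radius $C\Lambda^Cz$ with at most $CTn^2\mathcal N(\max\{z,r\})$ elements. Dudley's bound gives $\hat{\mathfrak R}(H_j)\lesssim D/\sqrt k$. The claim follows because Rademacher averages are subadditive and unchanged by taking convex hulls. ∎

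**Proof of Theorem 3.** Write $f^*=f_0+\sum_jf_j$ as in (3), and choose $\bar f\in\bar{\mathcal F}$ within $r$ of $f_0$. These choices do not depend on the data. Let $h_j$ be given by Lemma 2 for $f_j$, and put $\tilde f=f_0+\sum_jh_j\in\hat{\mathcal F}$.

For $|z|\le r_0$, Taylor's formula gives

$$
\big|\ell(f_0(x)+z,y)-\ell(f_0(x),y)-\ell'(\bar f(x),y)\,z\big|\le S(r^2+z^2).
$$

Apply it with $z=\sum_jh_j(x)$ and with $z=\sum_jf_j(x)$. Lemma 2 and the linearity of $\Gamma$ yield

$$
L(\tilde f)-L(f^*)\lesssim\frac E{\sqrt n}+r^2+\frac{1+\sum_jR_j^2}m,\qquad|\Gamma(\tilde f)-\Gamma(f^*)|\lesssim\frac E{\sqrt m}.
$$

The class $\hat{\mathcal F}$ takes values in $I$ and is independent of the third part of the sample. We use the Rademacher bound, Lemma 3, and the fact that $k\mathfrak R_k$ is nondecreasing. Outside a further event of probability $3\delta$, uniformly on $\hat{\mathcal F}$,

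$$
|\hat L-L|\le U_0\lesssim\mathfrak R_n(\mathcal F_0)+\frac D{\sqrt n},\qquad|\hat\Gamma-\Gamma|\le U_1\lesssim\mathfrak R_m(\mathcal F_0)+\frac D{\sqrt m}.
$$

We finish as in [1]. The choice of $\hat\epsilon$ makes $\tilde f$ empirically feasible. Hence $L(\hat f)\le L(\tilde f)+2U_0+1/n$ and $|\Gamma(\hat f)|\le\hat\epsilon+U_1$. ∎

### A.3 Proof of Theorem 1

We work in the coordinates (2). Constants may now also depend on those in Definition 1.

*Decomposition.* Take differences of successive approximations of dimension $2^j$. Every $f\in\mathcal F$ is then a uniformly convergent sum $\sum_{j\ge1}f_j$, where $f_j$ lies in a fixed space of dimension at most $2^{j+1}$ and $\|f_j\|_\infty\le\gamma_j=C2^{-j/p}$.

Give that space the Euclidean norm provided by John's theorem for the uniform norm. Point evaluations then have norm at most $1$, so $f_j$ belongs to a block $\mathcal K_j$ with

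$$
R_j=C\gamma_j^{1-p/2},\qquad\mathfrak R_k(\mathcal K_j)\le\min\{\gamma_j,R_j/\sqrt k\}.\tag{16}
$$

Since $p>2$, these minima sum to $O(k^{-1/p})$. In particular $\mathfrak R_k(\mathcal F)\le Ck^{-1/p}$.

*Small budgets.* If $\alpha\le m^{-2/p}$, then $\tau(\alpha)=m^{-1/p}$, and the hypothesis gives $\alpha\ge n^{-1/p}$. By the Rademacher bound and [1, Theorem 1], FERM itself has excess risk $\lesssim\alpha$ and violation $\lesssim\tau(\alpha)$.

*The main case.* Suppose $\alpha>m^{-2/p}$. Then $\tau=\tau(\alpha)=\max_i\tau_i$ and $m^{-1/2}\le\tau\le m^{-1/p}$. Choose $r_0\le1$ so that the values of $\mathcal F$ stay $2r_0$ away from the endpoints of $I$. Put

$$
J=\lceil C\log m\rceil,\qquad r=\frac{r_0\sqrt\alpha}{7J},\qquad\mathcal J=\{j:\tau<\gamma_j\le r\}.
$$

Then $|\mathcal J|\le J$. We apply Theorem 3 with the blocks indexed by $\mathcal J$ and with

$$
\mathcal F_0=\Big\{\sum_{j\notin\mathcal J}f_j:\ f\in\mathcal F\Big\}.
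$$

The removed terms total at most $Jr\le r_0$, so $\mathcal F_0$ has the required distance from the endpoints. By (16),

$$
\mathfrak R_m(\mathcal F_0)\lesssim\frac{r^{1-p/2}}{\sqrt m}+\tau\lesssim\tau,\qquad\mathfrak R_n(\mathcal F_0)\lesssim\min\{\tau,n^{-1/p}\}.
$$

Truncating the series places $\mathcal F_0$ within $z/4$ of a bounded set of dimension $O(z^{-p})$. Thus $\log\mathcal N(z)\le Cz^{-p}\log(C/z)$ for $z$ up to the diameter, and $D/\sqrt m\lesssim\tau_1$.

For $j\in\mathcal J$ we have $R_j\le C\tau^{1-p/2}$. The inequalities $\tau\ge\tau_2$, $\tau\ge\tau_3$ and $\tau\ge\tau_4$ give, respectively,

$$
\frac{R_j^2}m\lesssim\alpha,\qquad\frac{R_j^2}{r\sqrt{mn}}\lesssim\tau,\qquad\frac{R_j^2}m\lesssim\tau .
$$

The function $\gamma\mapsto\gamma^{2-p/2}$ is monotone on $[\tau,r]$. Using $\tau\ge\tau_1$ and $\tau\ge\tau_2$, we get

$$
\frac{\gamma_jR_j}{r\sqrt m}\le C\,\frac{r^{2-p/2}+\tau^{2-p/2}}{r\sqrt m}\lesssim\tau .
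$$

Therefore $E/\sqrt m\lesssim\tau$, and

$$
\frac E{\sqrt n}\lesssim\tau\sqrt{m/n}\le\min\{\tau,n^{-1/p}\}\le\alpha .
$$

Theorem 3 now gives excess risk $\lesssim\alpha$ and violation $\lesssim\tau$.

*Shrinking.* In either case, replace the output $\hat f$ by $(1-\alpha)\hat f+\alpha z_0$ for a constant $z_0\in I$. This standard step multiplies $\Gamma$ by $1-\alpha$ and adds at most $S|I|\alpha$ to the risk. ∎

### A.4 Lower Bounds

Take $2N$ points $x_j^\pm$, $1\le j\le N$, and call $\{x_j^+,x_j^-\}$ cell $j$. Let $\nu_0$ be uniform on these points. Draw independent uniform signs $\sigma_j$ and set $\sigma(x_j^\pm)=\pm\sigma_j$. We use two random pairs of distributions, both satisfying $\nu_b-\nu_a=\theta\sigma\nu_0$.

- **Plain pair.** Let $\nu_a=\nu_0$ and $\nu_b=(1+\theta\sigma)\nu_0$, with $0<\theta\le1$.
- **Masked pair.** Let $N\ge8n$ and $\theta=1/2$. Choose $4n$ *heavy* cells uniformly at random, independently of $\sigma$, and let $\nu_1$ be uniform on their points. Put $\nu_a=\frac12\nu_0+\frac12\nu_1$ and $\nu_b=\frac12(1+\sigma)\nu_0+\frac12\nu_1$.

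**Lemma 4.** *A procedure sees $n$ draws from $\nu_a$ and $8m\le n$ draws from $\nu_b$, and returns a function $\chi$ with $|\chi|\le3$. Let $U=\int\chi\,d(\nu_b-\nu_a)$, and let $\|\chi\|$ be the norm in $L_2(\nu_a)$. Each of the following statements holds with probability at least $0.9$.*

1. *For the plain pair, $|U|\le C\theta\|\chi\|(\theta\sqrt m+1)/\sqrt N$.*
2. *For the masked pair, $|U|\le C(\sqrt{mn}\,\|\chi\|/N+N^{-1/2})$.*
3. *For the plain pair, $|U|\le C(m/N+N^{-1/2})$.*
4. *For the plain pair, if $\chi+1$ is an average of members of $\varphi\circ\mathcal F$ with $\mathcal F$ as in Theorem 2, then $|U|\le C(m^{1-1/p}/N+N^{-1/2})$.*

**Proof.** Condition on any internal randomness of the procedure. Put $\chi_j=(\chi(x_j^+)-\chi(x_j^-))/2$, so that $U=\frac\theta N\sum_j\sigma_j\chi_j$.

*Statement 1.* Given the data, the signs are independent with some means $\bar\sigma_j$. The cell of a draw from $\nu_b$ is uninformative, and its side carries at most $\theta^2$ nats about the sign of that cell. Pinsker's inequality gives $\mathbb E\sum_j\bar\sigma_j^2\le16m\theta^2$. Also $\sum_j\chi_j^2\le N\|\chi\|^2$.

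By Markov and Cauchy–Schwarz, $|\sum_j\bar\sigma_j\chi_j|\le C\theta\sqrt{mN}\|\chi\|$ with probability $0.95$. By Chebyshev's inequality given the data, $|\sum_j(\sigma_j-\bar\sigma_j)\chi_j|\le C\sqrt N\|\chi\|$ with probability $0.95$. Adding the two bounds proves the statement.

For the other statements, let $\mathcal T$ be the set of at most $8m$ cells hit by draws from $\nu_b$. Given the data, the signs outside $\mathcal T$ remain independent and uniform. With probability $0.99$ they contribute at most $CN^{-1/2}$ to $|U|$.

*Statements 3 and 4.* The cells in $\mathcal T$ contribute at most $24m/N$, which proves statement 3. The set $\mathcal T$ is independent of $\sigma$. In statement 4, the bound $\mathfrak R_k(\varphi\circ\mathcal F)\le Ck^{-1/p}$ from (16) therefore gives

$$
\mathbb E\sup_\chi\Big|\sum_{j\in\mathcal T}\sigma_j\chi_j\Big|\le Cm^{1-1/p}.
$$

Markov's inequality concludes.

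*Statement 2.* Let $V\le2n$ be the number of cells visited by either sample. Fix a visited cell. Condition on $\sigma$, on the data, and on which of the other visited cells are heavy, say $i$ of them. The prior odds that the fixed cell is heavy are

$$
\binom{N-V}{4n-i-1}\Big/\binom{N-V}{4n-i}=\frac{4n-i}{N-V-4n+i+1}\ge\frac{2n}N .
$$

A point of a light cell has probability at most $1/(2N)$ under either distribution, and making the cell heavy adds $1/(16n)$. The likelihood ratio is thus at least $N/(8n)$, and the posterior odds are at least $1/4$.

It follows that, given $\sigma$ and the data, the heavy indicators of the visited cells stochastically dominate independent Bernoulli$(1/5)$ variables. Let $Y$ be the sum of $\chi_j^2$ over visited cells, and let $W$ be the sum over visited heavy cells. The dominated sum has mean $Y/5$ and variance at most $9Y/5$. By Chebyshev's inequality, $W\ge Y/10-450$ with probability $0.99$.

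Since $W\le8n\|\chi\|^2$, this gives $Y\le C(n\|\chi\|^2+1)$. The cells in $\mathcal T$ contribute at most $\sqrt{8mY}/N$ to $|U|$, and the statement follows from $m\le N$. ∎

**Proof of Theorem 2.** If $\alpha<m^{-2/p}$, increase it to $m^{-2/p}$. This leaves $\tau(\alpha)$ unchanged, keeps $\alpha$ small, and preserves the condition on $\epsilon$. So assume $\alpha\ge m^{-2/p}$.

Using smooth bumps with disjoint supports, we find constants $c_0,c_1\in(0,1/2]$ with the following property. For every $N$, one can place $N$ cells and two further *anchor* points $x_0^\pm$ in $[0,1]^d$ so that, for every $\sigma$, some $f_\sigma\in\mathcal F$ satisfies

$$
f_\sigma(x_0^\pm)=\pm c_0,\qquad f_\sigma=-\gamma\sigma\text{ on the cells},\qquad\gamma=c_1N^{-1/p}.
$$

*Choice of the cells.* We arrange that, with probability $0.9$,

$$
|U|\le\frac{\gamma\theta}{10}\Big(1+\frac{\|\chi\|}{\sqrt\alpha}\Big).\tag{17}
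$$

Let $M$ be a large constant, and use the row whose target is the rate to be proved.

| Target | Pair | $N$ | $\theta$ | Statement of Lemma 4 |
|---|---|---|---|---|
| $\tau_1$ | plain | $\lceil\alpha^{-p/2}\rceil$ | $\sqrt{N/m}\,/M$ | 1 |
| $\tau_2$ | plain | $\lceil M\tau_2^{-p}\rceil$ | $1$ | 1 |
| $\tau_3$ | masked | $\lceil M\tau_3^{-p}\rceil$ | $1/2$ | 2 |
| $\tau_4$ | plain | $\lceil M\tau_4^{-p}\rceil$ | $1$ | 3 |
| $m^{-1/p}$, mixtures on $\mathcal F$ | plain | $\lceil Mm\rceil$ | $1$ | 4 |

In the first row, $N\le m$ and $\gamma\asymp\sqrt\alpha$. The factor $(\theta\sqrt m+1)/\sqrt N=1/M+N^{-1/2}$ is small, which gives (17).

In the other rows, $\gamma$ has order $M^{-1/p}$ times the target. The relevant quantities are, respectively,

$$
\sqrt{\alpha m/N},\qquad\sqrt{\alpha mn}/N,\qquad m/N,\qquad m^{1-1/p}/N .
$$

Each of them, and also $N^{-1/2}$, is at most $M^{-1/2}$ times the target. Since $p>2$, (17) holds for large $M$.

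The third row is needed only when $\tau_3\le n^{-1/p}$, because $\tau_3>n^{-1/p}$ implies $\tau_3<\tau_2$. In that case $N\ge8n$, as required. In every row $\gamma^2\le\alpha$, and $\gamma\theta$ has the order of the target.

*The distribution.* Put

$$
\pi=\frac{4m}n,\qquad\kappa=\frac{\epsilon+\gamma\theta}{4c_0},\qquad\lambda=\frac{4\alpha}{\gamma\theta}.
$$

Let $y$ be uniform and independent of $s$, with $\mathbb P(s=b)=\pi\le1/2$. Given $(y,s)$, draw $x$ from $\nu_s$ with probability $1/2$. Place the remaining mass on the anchors as follows.

| Condition | Mass of $x_0^\pm$ |
|---|---|
| $y=-1$ | $\frac14(1\mp c_0)$ |
| $y=1,\ s=a$ | $\frac14(1\pm c_0)\pm(2\lambda-\pi)\kappa$ |
| $y=1,\ s=b$ | $\frac14(1\pm c_0)\pm(2\lambda-\pi+1)\kappa$ |

We have $\lambda\kappa=(\alpha+\alpha\epsilon/(\gamma\theta))/c_0$. For small $c$, the hypotheses give $2\lambda\kappa+\kappa\le1/8$. So these are valid probabilities, and $\mu$ is admissible.

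The anchor masses depend on neither $\sigma$ nor the heavy cells. With probability $0.99$, the sample contains at most $8m$ members of group $b$. On that event the learner can be simulated from the observations in Lemma 4.

*The comparison.* For an output $h$, put $\chi=\varphi(h)-1=h^2-2h$, so that $|\chi|\le3|h|$. Then

$$
\Gamma(h)=\kappa\big[\varphi(h(x_0^-))-\varphi(h(x_0^+))\big]-U/2 .\tag{18}
$$

In particular $\Gamma(f_\sigma)=4c_0\kappa-\gamma\theta=\epsilon$, and so $L(f^*)\le L(f_\sigma)$.

A prediction $z$ at $x_0^\pm$ contributes

$$
\tfrac18\big[(1\pm c_0)(1-z)^2+(1\mp c_0)(1+z)^2\big]
$$

to $L+\lambda\Gamma$. This is smallest at $z=\pm c_0$, the value of $f_\sigma$. On the cells, the label is uniform and the law of $x$ dominates $\nu_a/4$. Therefore

$$
L(h)-L(f_\sigma)+\lambda(\Gamma(h)-\epsilon)\ge\frac{\|\chi\|^2}{36}-\frac{\gamma^2}2+\lambda\Big(\gamma\theta-\frac{|U|}2\Big).
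$$

By Jensen's inequality the same holds for a mixture, with $\chi$ averaged. If the excess risk is at most $\alpha$ and (17) holds, then

$$
\lambda(\Gamma(h)-\epsilon)\ge\Big(4-\frac32-\frac15\Big)\alpha+\frac{\|\chi\|^2}{36}-\frac{\sqrt\alpha\,\|\chi\|}5\ge\alpha .
$$

The violation is thus at least $\gamma\theta/4$. The claimed alternative holds with probability at least $0.89$ over the random $\mu$ and the sample. It therefore holds with that probability for some fixed $\mu$. ∎

**Proof of Corollary 1.** The function $\tau$ is continuous and nonincreasing, so $\alpha_\epsilon$ is well defined. At $\alpha=C\Lambda^C\alpha_\epsilon$ we have $C\Lambda^C\tau(\alpha)\le\epsilon\alpha\le\alpha$. If $\alpha\le1$, Theorem 1 applies with $I=[-3/4,3/4]$ and gives $|\Gamma(\hat f)|\le\epsilon$. Otherwise a constant model suffices.

At $\alpha=c\min\{1,\alpha_\epsilon\}$ we have $\epsilon\le c\,\tau(\alpha)/\alpha$, so Theorem 2 applies. Its second part gives the last claim in the same way. ∎

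**Proof of Proposition 1.** The first row in the proof of Theorem 2 does not use $p>2$. With $\alpha$ a small constant, it gives the first claim.

For the hard loss, place the cells and anchors on a shattered set, with $N\asymp v$. Use the plain pair and the distribution above with

$$
c_0=\tfrac12,\qquad\lambda=0,\qquad\kappa=\theta/4,\qquad\theta=c\min\{1,\sqrt{N/m}\}.
$$

Formula (18) holds with $\chi=\varphi(h)=\mathbf 1\{h\le0\}$. The classifier equal to $\pm1$ at $x_0^\pm$ and to $-\sigma$ on the cells is Bayes optimal and has $\Gamma=0$.

A wrong sign at an anchor costs at least $1/8$ in risk. Excess risk at most $1/16$ therefore forces the first term of (18) to be at least $\theta/8$. By statement 1 of Lemma 4, $|U|\le\theta/8$ with probability at least $0.89$. The violation is then at least $\theta/16$. ∎
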